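\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\adv}{\mathrm{adv}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Hybrid Randomized Smoothing Certificate\\ via Cutoff Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid randomized smoothing certifies a classifier against an adversary who edits a
discrete input and moves a continuous one at the same time.
\citet{delattre2026} gave the exact certificate in closed form.
The hard part of their proof is that the worst case lies at the largest continuous
radius, which they obtain from a Brownian martingale, a quantile identity and a
theorem on convex and Lorenz orders.
We prove the whole theorem without these tools.
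The worst classifier compares one Gaussian coordinate with a cutoff that depends on
the discrete symbol.
Once the cutoffs are fixed, the clean score does not involve the radius, and the
adversarial score can only fall as the radius grows, because the Gaussian
distribution function is increasing.
The proof takes about a page and includes the Neyman--Pearson step.
It also removes the assumption of absolute continuity and supplies a missing
condition for the existence of the threshold.
\end{abstract}

\section{Introduction}

Randomized smoothing (RS) averages a classifier over noise and bounds how far an
attack can lower the average~\citep{cohen2019}.
For an input with a discrete part and a continuous part, such as a prompt and an
image, it is natural to combine a discrete kernel with independent Gaussian noise.
\citet[Theorem~4.1]{delattre2026} determine the best bound that the clean score
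gives in this setting.
At continuous radius $r$, they solve one scalar equation for a threshold
$t^\star(r)$ and insert it into a weighted sum $V$ of Gaussian probabilities.

To certify a ball of perturbations, one must know that $V$ is nonincreasing in $r$.
The closed form does not make this visible, since $r$ enters each term several times
and also through the implicit threshold.
The original proof therefore starts a second, longer argument that compares the laws
of the likelihood ratios at two radii.

We show that no second argument is needed.
The computation that produces the closed form also gives
\begin{equation}
\label{eq:cutoff}
V=\inf\Bigl\{\,\sum_i q_i\,\Phi\bigl(a_i-r/\sigma\bigr)\ :\
a_i\in[-\infty,\infty],\ \ \sum_i p_i\,\Phi(a_i)=p_A\Bigr\}.
\end{equation}
Here $p_i$ and $q_i$ are the clean and adversarial probabilities of the discrete
symbol $i$, $p_A$ is the clean score, $\sigma$ is the noise level and $\Phi$ is the
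standard Gaussian distribution function.
The constraint in \eqref{eq:cutoff} does not contain $r$.
So $V$ is the infimum of a fixed family of nonincreasing functions of $r$.
This paper makes two contributions:
\begin{itemize}
\item \textbf{An elementary proof of the full certificate.}
We prove the existence and uniqueness of the threshold, the optimality and uniqueness
of the likelihood-ratio test, the closed form, monotonicity in $r$, and the formula
for joint budgets (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:proof}).
The proof invokes no result on testing, duality or stochastic orders.

\item \textbf{Arbitrary supports.}
The argument applies to any two distributions on a countable alphabet, including
those produced by masking.
The threshold exists exactly when $p_A$ exceeds the clean mass of the symbols that
the adversarial kernel never produces.
Otherwise the worst-case score is zero.
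\end{itemize}

\section{Related Works}

\textbf{The Hybrid Certificate.}
The theorem and its formulas are due to \citet{delattre2026}, and theirs is the only
written proof of it that we know.
They apply the lemma of \citet{neyman1933} and compute the masses of half-spaces.
Our Steps~1 and~2 are a compact version of that part.
For monotonicity, they express $V$ as a lower partial expectation of the likelihood
ratio and realize its lognormal factor as an exponential Brownian martingale.
Conditional Jensen's inequality then orders the likelihood ratios in the convex order.
Two auxiliary lemmas turn $V$ into an integrated quantile, and a theorem in
\citet{shaked2007} passes from the convex order to the Lorenz order.
Equation~\eqref{eq:cutoff} replaces this entire chain.

\textbf{Trade-off Functions and Duality.}
General tools offer other routes to monotonicity.
The value $V$ is a trade-off function evaluated at $1-p_A$, and tensor products of
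trade-off functions respect the pointwise order~\citep{dong2022}.
\citet{lyu2024} and \citet{saxena2026} use this theory and its dual form to certify
composed mechanisms.
More concretely, one can rescale the Gaussian coordinate and add fresh noise so as to
simulate a small shift from a large one, and then apply data processing in the sense
of \citet{blackwell1953}.
One can also pass to the Lagrangian dual of \citet{zhang2020} and study how its
divergence term varies with the shift.
Each route adds a composition theorem, an auxiliary channel or a dual problem to the
half-space computation, which the closed form requires in any case.
Our route adds only that $\Phi$ is increasing.

\textbf{One-Sided Tests and Randomized Smoothing.}
Our ingredients are classical.
The inequality in Step~2 is the textbook proof of the Neyman--Pearson (NP)
lemma~\citep[Theorem~3.2.1]{lehmann2005}.
That a fixed one-sided test has monotone power is familiar from the theory of
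monotone likelihood ratios~\citep{karlin1956}.
In RS, \citet{cohen2019} identified half-spaces as the worst classifiers for Gaussian
noise, \citet{lee2019} treated discrete noise, and \citet{scholten2023} combined
Gaussian noise with a discrete selection step whose clean and adversarial supports
differ.
What we add is the observation that the one-sided argument settles the hybrid case,
even though the optimal test changes with the radius.

\section{From One Half-Space to Many: Where the Difficulty Lies}

This section is background and motivation. The proof does not depend on it.

\textbf{The Worst-Case Problem.}
Given a noise channel $p(\cdot\mid x)$, a classifier $f$ with values in $\{0,1\}$ has
smoothed score $g_f(x)=\mathbb E_{z\sim p(\cdot\mid x)}[f(z)]$.
A model-agnostic certificate knows only $p_A=g_f(x)$.
It must therefore bound $g_f(x_{\adv})$ from below for every $f$ with that clean
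score.

\textbf{Gaussian Inputs.}
For Gaussian noise and a shift of length $r$, the worst $f$ is the indicator of a
half-space of clean mass $p_A$, with boundary orthogonal to the shift.
The same half-space is optimal for every $r$.
Its adversarial score is $\Phi(\Phi^{-1}(p_A)-r/\sigma)$, which plainly decreases
in $r$.

\textbf{Hybrid Inputs.}
With a discrete component there is one half-space for each symbol $i$, located at a
standardized cutoff $a_i$.
The finite optimal cutoffs satisfy
\[
a_i-a_j=\frac{\sigma}{r}\,\log\frac{q_j/p_j}{q_i/p_i},
\]
so in general no single classifier is worst at all radii.
As $r$ grows, some cutoffs rise and others fall, which obscures a term-by-term
comparison of the closed forms.
But there is no need to follow the optimizer.
The cutoffs chosen at one radius remain feasible at a larger one, and their score
there is already an upper bound on the new minimum.

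\section{Hybrid Randomized Smoothing}

Let $\mathcal X_1$ be finite or countable, let $D\ge1$ and $\sigma>0$, and for
$x=(x_1,x_2)\in\mathcal X_1\times\mathbb R^D$ set
\[
p(\cdot\mid x)=p_1(\cdot\mid x_1)\otimes\mathcal N(x_2,\sigma^2I),
\]
where $p_1(\cdot\mid x_1)$ is a probability mass function on $\mathcal X_1$.
Fix $x$ and $p_A\in(0,1)$.
A \emph{test} is a measurable map $h:\mathcal X_1\times\mathbb R^D\to[0,1]$.
It is \emph{feasible} if $\mathbb E_{p(\cdot\mid x)}[h]=p_A$, and it is a
\emph{classifier} if its values lie in $\{0,1\}$.
For $x_{\adv}=(x_{1,\adv},x_{2,\adv})$ and $r=\|x_{2,\adv}-x_2\|_2$, define
\begin{equation}
\label{eq:V}
V(x_{1,\adv};r)=\inf_{h\text{ feasible}}\ \mathbb E_{p(\cdot\mid x_{\adv})}[h].
\end{equation}
The direction of the shift is immaterial, because orthogonal maps centered at $x_2$
preserve the clean law.
For a discrete distance $D_1$ and budgets $d,\epsilon\ge0$, the model-agnostic
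worst-case score is
\begin{equation}
\label{eq:padv}
p_{\adv}(d,\epsilon)=\inf_{f\text{ feasible classifier}}\ \
\inf_{\substack{D_1(x_1,x_{1,\adv})\le d\\ \|x_{2,\adv}-x_2\|_2\le\epsilon}}
g_f(x_{\adv}).
\end{equation}

Given $x_{1,\adv}$, write
\[
p_i=p_1(i\mid x_1),\qquad q_i=p_1(i\mid x_{1,\adv}),\qquad
\gamma_1(i)=q_i/p_i\in[0,\infty],\qquad m=\sum_{i:\,q_i=0}p_i .
\]
Symbols with $p_i=q_i=0$ are null under both laws and are ignored.
Let $\gamma$ be the ratio of the joint adversarial density to the joint clean density.
For $r,t>0$, put
\begin{equation}
\label{eq:F}
a_i(t;r)=\frac{r^2/2+\sigma^2\bigl(\log t-\log\gamma_1(i)\bigr)}{\sigma r},
\qquad
F(t;r)=\sum_i p_i\,\Phi\bigl(a_i(t;r)\bigr),
\end{equation}
with $\log0=-\infty$, $\log\infty=\infty$, $\Phi(-\infty)=0$ and $\Phi(\infty)=1$.

\textbf{Why a Condition on $p_A$ Is Needed.}
\citet{delattre2026} assert that $F(t;r)=p_A$ has a solution for every
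$p_A\in(0,1)$, using that $F(t;r)\to0$ as $t\downarrow0$.
This is correct when $m=0$, as for their uniform kernel with corruption rate in
$(0,1)$, but in general the limit is $m$.
They note the resulting restriction for the absorbing kernel, although it is absent
from their theorem.

\begin{proposition}[No threshold at or below $m$]
\label{prop:noroot}
If $p_A\le m$, then $F(t;r)>p_A$ for all $r,t>0$.
\end{proposition}

\begin{proof}
The symbols with $q_i=0$ contribute $m$ to $F$. If $m=1$, this exceeds $p_A$.
If $m<1$, some symbol has $p_iq_i>0$ and contributes a further positive amount.
\end{proof}

\textbf{Counterexample (Two Symbols).}
Take $(p_i)=(\tfrac12,\tfrac12)$, $(q_i)=(1,0)$ and $p_A=\tfrac14$.
The formal version of the original theorem assumes absolute continuity, that is,
$p_i=0\Rightarrow q_i=0$, and this holds here.
Yet $F>\tfrac12$, so no threshold exists.

\subsection{Hybrid Neyman--Pearson Certificate}

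The statement below contains the original theorem in every case where its threshold
exists, and gives the value in all other cases.
It makes no assumption on the supports.

\begin{theorem}[Hybrid certificate, after \citealp{delattre2026}]
\label{thm:main}
Fix $x$ and $p_A\in(0,1)$. Parts (i)--(iv) hold for every $x_{\adv}$.
\begin{enumerate}
\item[(i)] If $r>0$ and $p_A>m$, then $F(\cdot\,;r)$ is continuous and strictly
increasing, and exactly one $t^\star(r)>0$ satisfies $F(t^\star(r);r)=p_A$.

\item[(ii)] In that case $h^\star=\mathbf 1\{\gamma\le t^\star(r)\}$ attains the
infimum \eqref{eq:V}, every minimizer equals $h^\star$ almost surely under both laws,
and
\[
V(x_{1,\adv};r)=\sum_i q_i\,
\Phi\!\left(\frac{r^2/2+\sigma^2\bigl(\log t^\star(r)-\log\gamma_1(i)\bigr)}{\sigma r}
-\frac r\sigma\right).
\]

\item[(iii)] If $p_A\le m$, then $V(x_{1,\adv};r)=0$ for all $r\ge0$.

\item[(iv)] In all cases, $r\mapsto V(x_{1,\adv};r)$ is nonincreasing on $[0,\infty)$.

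\item[(v)] For all budgets $d,\epsilon\ge0$,
\[
p_{\adv}(d,\epsilon)=\inf_{D_1(x_1,x_{1,\adv})\le d}V(x_{1,\adv};\epsilon).
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:proof} gives the complete proof.

\textbf{Meaning of the Worst Case.}
The formal statement in \citet{delattre2026} takes the right-hand side of (v) as the
definition of $p_{\adv}$.
With definition \eqref{eq:padv}, part (v) says that this number is a valid lower
bound for every classifier with clean score $p_A$, and that no larger number is.
For one fixed classifier the bound need not be attained.
For example, a classifier that ignores the continuous input keeps the score $p_A$
under every purely continuous attack.

\textbf{Recovery of the Unimodal Certificates.}
If $q_i=p_i$ for all $i$, every optimal cutoff equals $\Phi^{-1}(p_A)$ and (ii)
becomes the Gaussian certificate.
At $r=0$, the substitution $b_i=\Phi(a_i)$ turns \eqref{eq:cutoff} into the fractional
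knapsack of discrete smoothing~\citep{lee2019}, whose value does not depend on
$\sigma$.
Since $0\le\Phi'\le1/\sqrt{2\pi}$, equation \eqref{eq:cutoff} also gives
\[
0\le V(x_{1,\adv};0)-V(x_{1,\adv};r)\le\frac{r}{\sigma\sqrt{2\pi}} .
\]
This is the limit $\sigma\to\infty$ discussed by \citet{delattre2026}, with an
explicit rate.

\subsection{Use of the Certificate}

\textbf{Lower Confidence Bounds.}
In practice one knows only that $g_f(x)\ge p_A$.
The test $(p_A/g_f(x))\,f$ is then feasible and is at most $f$.
Hence $g_f(x_{\adv})\ge V(x_{1,\adv};r)$, and the certificate remains valid.

\textbf{Absorbing Kernels.}
Suppose each token is independently replaced by a mask with probability
$\beta\in(0,1)$, and the adversary changes $k\ge1$ ordinary tokens into other ordinary
tokens.
Absolute continuity fails, because an edited token may survive the masking.
Theorem~\ref{thm:main} still applies.
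We have $\gamma_1=1$ when all $k$ positions are masked and $\gamma_1\in\{0,\infty\}$
otherwise, so $m=1-\beta^k$.
For $p_A>m$,
\[
V(x_{1,\adv};r)=\beta^k\,\Phi\!\left(\Phi^{-1}\!\left(\frac{p_A-m}{\beta^k}\right)
-\frac r\sigma\right).
\]
This agrees with the formula that \citet{delattre2026} use for this kernel, and has
the same form as the hierarchical Gaussian certificate of \citet{scholten2023}.

\section{Conclusion}

The hybrid certificate follows from one pointwise inequality and the monotonicity of
$\Phi$.
The inequality reduces the worst-case problem to cutoff rules, and a cutoff rule
cannot gain score when the Gaussian mean moves further toward the side it rejects.

\textbf{Limitations.}
We simplify the proof and leave the certificate unchanged, so we report no
experiments.
The argument uses isotropic Gaussian noise independent of the discrete noise, as the
original does.
It does not make the outer minimization over discrete attacks any cheaper.

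\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\begin{proof}
Write $x_{2,\adv}-x_2=r\theta$ with $\|\theta\|_2=1$, and set $s=r/\sigma$,
$y=(z_2-x_2)/\sigma$ and $u=\theta^\top y$.
With $\phi$ the standard Gaussian density on $\mathbb R^D$, the clean and adversarial
densities of $(i,y)$ are
\[
w(i,y)=p_i\,\phi(y),\qquad
v(i,y)=q_i\,\phi(y-s\theta)=q_i\,\phi(y)\,e^{su-s^2/2}.
\]
We regard tests as functions of $(i,y)$, and a bare $\int$ sums over $i$ and
integrates over $y$.
For cutoffs $a_i\in[-\infty,\infty]$, define the \emph{cutoff rule}
$h_a(i,y)=\mathbf 1\{u\le a_i\}$.
Given $i$, the coordinate $u$ is $\mathcal N(0,1)$ under $w$ and $\mathcal N(s,1)$
under $v$, so
\begin{equation}
\label{eq:masses}
\int h_a\,w=\sum_i p_i\,\Phi(a_i),\qquad
\int h_a\,v=\sum_i q_i\,\Phi(a_i-s).
\end{equation}

\textbf{Step 1: The Threshold.}
Let $r>0$ and $p_A>m$.
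By \eqref{eq:F}, $a_i(t;r)=s/2+(\log t-\log\gamma_1(i))/s$.
Symbols with $q_i=0$ contribute $m$ to $F$ in total, and those with $p_i=0$ contribute
nothing.
Every other term rises continuously and strictly from $0$ to $p_i$ as $t$ runs over
$(0,\infty)$, and these $p_i$ sum to $1-m>0$.
The series converges uniformly, being dominated by $\sum_ip_i$.
Hence $F(\cdot\,;r)$ rises continuously and strictly from $m$ to $1$, which proves (i).

\textbf{Step 2: The Optimal Test.}
Still with $r>0$ and $p_A>m$, take $t=t^\star(r)$ and $a_i=a_i(t;r)$.
By the formulas for $w$ and $v$, the difference $v-tw$ has the sign of $u-a_i$,
including when $a_i=\pm\infty$.
Thus $h^\star=h_a$, which is feasible by \eqref{eq:masses}.
For any feasible $h$ we have $\int(h-h_a)\,w=0$, and so
\[
\int h\,v-\int h_a\,v=\int(h-h_a)(v-tw)\ \ge\ 0,
\]
because both factors are nonpositive where $u\le a_i$ and nonnegative elsewhere.
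Equality forces $h=h_a$ almost everywhere, since for each $i$ the second factor
vanishes at most on a hyperplane.
The value $\int h_a\,v$ is given by \eqref{eq:masses}. This proves (ii).

\textbf{Step 3: The Boundary Cases.}
If $p_A\le m$, take $a_i=\Phi^{-1}(p_A/m)$ where $q_i=0$ and $a_i=-\infty$ elsewhere.
By \eqref{eq:masses}, $h_a$ is feasible and has adversarial score $0$, which proves
(iii).
If $r=0$, then by \eqref{eq:masses} any test $h$ has the same clean and adversarial
scores as the cutoff rule with
$\Phi(a_i)=\int_{\mathbb R^D}h(i,y)\,\phi(y)\,dy$.

\textbf{Step 4: Monotonicity and Joint Budgets.}
By Steps~2 and~3, the infimum \eqref{eq:V} may always be restricted to cutoff rules.
So \eqref{eq:masses} gives \eqref{eq:cutoff} for every $r\ge0$:
\[
V(x_{1,\adv};r)=\inf_{a:\ \sum_ip_i\Phi(a_i)=p_A}\ \sum_i q_i\,\Phi(a_i-r/\sigma).
\]
The constraint does not involve $r$, and each sum being minimized is nonincreasing
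in $r$. This proves (iv).

Finally, exchange the two infima in \eqref{eq:padv}.
Cutoff rules are classifiers and classifiers are tests, so for each $x_{\adv}$ the
infimum over $f$ equals $V(x_{1,\adv};r)$.
By (iv), its least value on $0\le r\le\epsilon$ is $V(x_{1,\adv};\epsilon)$.
The remaining infimum over $x_{1,\adv}$ gives (v).
\end{proof}

\end{document}
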